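# Laguerre Expansions of Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Rowland, Munos and Valko (2021) approximate the value function of a discount factor $\gamma'$ using $n$ policy evaluations at a smaller discount factor $\gamma$. Their Taylor expansion has worst-case normalized error $\big(\frac{\gamma'-\gamma}{1-\gamma}\big)^n$. We show that a different linear combination of the same terms has normalized error of order
$$\Big(\frac{\gamma'-\gamma}{1-\gamma\gamma'}\Big)^{n}\sqrt{1+\gamma n\Big(\frac{1-\gamma'}{1-\gamma}\Big)^{3}}$$
in the supremum norm, for every Markov chain. Up to universal constants, and for all $n,\gamma,\gamma'$, this is the minimax error of methods that linearly combine adaptively chosen evaluations. We find the leading constant when the two horizons are far apart and $n$ is moderate, and we extend the result to undiscounted absorbing chains. We also show that nonlinear deterministic methods can save at most a logarithmic factor in the number of evaluations.

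## 1 Introduction

Reinforcement learning (RL) commonly measures a policy $\pi$ by its discounted value
$$V_\gamma(x)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r_t\ \Big|\ x_0=x\Big],\qquad r_t\in[0,R].$$
Short horizons are easier to learn, so the discount $\gamma$ used in training is often smaller than the discount $\gamma'$ of the actual objective. Tang et al. (2021) connect the two by a Taylor series in the discount factor. With $P$ the transition matrix of $\pi$, their main result is that
$$V^{\rm Tay}_K=\sum_{k=0}^K\big((\gamma'-\gamma)(I-\gamma P)^{-1}P\big)^kV_\gamma$$
satisfies
$$\|V_{\gamma'}-V^{\rm Tay}_K\|_\infty\le\beta^{K+1}\frac{R}{1-\gamma'},\qquad \beta=\frac{\gamma'-\gamma}{1-\gamma}.\tag{1}$$

The constant reward $R$ gives equality in Eqn (1), so a better bound requires a different expansion. This leads to the question we study: *how accurately can $V_{\gamma'}$ be recovered from $K+1$ evaluations with discount at most $\gamma$?*

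**Main idea.** We expand in Laguerre functions and smoothly taper the last terms of the expansion. Throughout, write
$$n=K+1,\qquad \kappa=\frac{1-\gamma}{1-\gamma'},\qquad \rho=\frac{\gamma'-\gamma}{1-\gamma\gamma'}=\frac{\beta}{1+\gamma/\kappa},\qquad \nu=\frac{\gamma n}{\kappa^3},$$
and
$$\Lambda_K(\gamma,\gamma')=\rho^{\,n}\sqrt{1+\nu}\;\frac{R}{1-\gamma'}.\tag{2}$$
In Section 3, we replace the right side of Eqn (1) by $8\Lambda_K$ and prove a lower bound of the same order. The gain is exponential in $K$. When $\kappa$ is large and $\gamma$ is near one, it halves the number of evaluations needed for a given accuracy. In Section 4, we apply the expansion to policy gradient updates.

Laguerre series and their mean-square rate $\rho$ are classical (see Section 5). Our contribution is the supremum-norm bound, which is uniform in all parameters and in the number of states, together with the lower bounds.

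## 2 Background

Fix a policy on a finite state space $\mathcal X$. It induces a stochastic matrix $P$ and a reward vector $r\in[0,R]^{\mathcal X}$, and $V_\lambda=(I-\lambda P)^{-1}r$. Unless stated otherwise, $0<\gamma<\gamma'<1$.

### 2.1 Methods built from short-horizon evaluations

An *evaluation* at discount $\lambda$ maps a vector $u$ to $G_\lambda u$, where $G_\lambda=P(I-\lambda P)^{-1}$. Since $(I-\lambda P)^{-1}u=u+\lambda G_\lambda u$, for $\lambda>0$ this is equivalent to computing the value function of the reward $u$.

A *method of order $K$* knows $\mathcal X,r,R,\gamma,\gamma'$. It makes $n=K+1$ evaluations at adaptively chosen discounts $\gamma_1,\dots,\gamma_n\in[0,\gamma]$, and then outputs an estimate of $V_{\gamma'}$.

It is a *span method* if each queried vector, and the output, lies in the linear span of $\mathbf 1$, $r$ and the earlier answers. The coefficients may depend on the answers in any way. This covers the Taylor expansion, linear extrapolation from several discounts, and Krylov or Anderson acceleration of the Taylor recursion. Define
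$$\mathcal E_K=\inf_{\text{span methods}}\ \sup_{\mathcal X,P,r}\ \|V_{\gamma'}-\text{output}\|_\infty .$$

The Taylor recursion is $V_K^{\rm Tay}=\mathcal T^{K+1}0$, where
$$\mathcal TU=r+G_\gamma\big(\gamma r+(\gamma'-\gamma)U\big).$$
The map $\mathcal T$ costs one evaluation and has fixed point $V_{\gamma'}$.

## 3 Laguerre Expansions of Value Functions

### 3.1 Laguerre expansions of discount factors

Set
$$\omega=1+\gamma\rho=\frac{1-\gamma^2}{1-\gamma\gamma'},\qquad B=(P-\gamma I)(I-\gamma P)^{-1}=(1-\gamma^2)G_\gamma-\gamma I.$$
Direct multiplication gives $I-\rho B=\omega(I-\gamma P)^{-1}(I-\gamma'P)$. Hence $V_{\gamma'}=\omega V_\gamma+\rho BV_{\gamma'}$, and by iteration
$$V_{\gamma'}=\omega\sum_{k=0}^K\rho^kB^kV_\gamma+\rho^nB^nV_{\gamma'}.$$

The matrix $B$ can have negative entries, and it need not be a contraction in the supremum norm. To control the residual, we introduce a parameter $q\in[0,\rho^2]$ and the taper
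$$\tau_j=(1-q)^2\sum_{l\ge j}(l+1)q^l=\big(1+j(1-q)\big)q^j,\qquad j\ge0.$$
The $K$th-order Laguerre expansion is
$$V_K^{\rm Lag}=\omega\sum_{k=0}^K(1-\tau_{n-k})\,\rho^kB^kV_\gamma.\tag{3}$$
It is a linear combination of the vectors $G_\gamma^kV_\gamma$, $k\le K$, which also make up the Taylor expansion. We take $q=\rho^2$ by default.

**Theorem 1.** For all $K\ge0$ and all $\mathcal X,P,r$,
$$\|V_{\gamma'}-V_K^{\rm Lag}\|_\infty\le8\,\Lambda_K(\gamma,\gamma').$$

We outline the argument; the proof is in Appendix A. The error is a weighted sum of future rewards, so it suffices to bound the $\ell_1$ norm of the weights. In the Fourier domain, $B^n$ preserves amplitudes but delays different frequencies by different amounts. This spreads the weights over time and increases their $\ell_1$ norm. The taper suppresses all but the low frequencies, where the delay is almost constant. The remaining spread costs the factor $\sqrt{1+\nu}$.

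**Computing the expansion.** Algorithm 1 computes the expansion by over-relaxing $\mathcal T$ and averaging the iterates. Its starting point centers the reward and accounts exactly for the first time step. This gains a further factor $\gamma'/2$.

> **Algorithm 1: Laguerre expansion of order $K$**
> 1. Set $U_0=r+\frac{\gamma'R}{2(1-\gamma')}\mathbf 1$.
> 2. For $k=0,\dots,K$, set $U_{k+1}=U_k+\omega(\mathcal TU_k-U_k)$.
> 3. Return $\widehat V_K=U_0+\sum_{k=0}^K(1-\tau_{n-k})(U_{k+1}-U_k)$.

### 3.2 Optimality of the expansion

Both the rate and the square-root factor in Eqn (2) are necessary.

**Theorem 2.** For all $K\ge0$ and $0<\gamma<\gamma'<1$,
$$\frac{\gamma'}{64}\,\Lambda_K(\gamma,\gamma')\ \le\ \mathcal E_K\ \le\ 4\gamma'\,\Lambda_K(\gamma,\gamma').$$
Algorithm 1 satisfies the upper bound. The lower bound holds even if the discounts and coefficients are chosen with full knowledge of $P$.

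When the horizons are far apart, we also obtain the constant.

**Proposition 3.** Along any sequence of parameters with $\kappa\to\infty$ and $\nu\to0$,
$$\mathcal E_K=(1+o(1))\,\rho^{\,n}\frac{R}{2(1-\gamma')}.$$

For example, fix $\delta\in(0,1/2)$ and ask for error $\delta R/(1-\gamma')$. As $\kappa\to\infty$, the best span method needs $(1+o(1))\frac{\kappa}{1+\gamma}\ln\frac1{2\delta}$ evaluations. The Taylor expansion with centered rewards needs $(1+o(1))\,\kappa\ln\frac1{2\delta}$.

**A numerical example.** Take $\gamma=0.99$ and $\gamma'=0.999$, as in Tang et al. (2021). Then $\beta=0.9$ and $\rho\approx0.819$. The table gives rounded values in units of $R/(1-\gamma')$.

| Evaluations $n$ | Taylor worst case | Algorithm 1 guarantee | Lower bound on $\mathcal E_K$ |
|---|---|---|---|
| 50 | $5.2\cdot10^{-3}$ | $1.9\cdot10^{-4}$ | $7.3\cdot10^{-7}$ |
| 100 | $2.7\cdot10^{-5}$ | $8.9\cdot10^{-9}$ | $3.4\cdot10^{-11}$ |
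| 200 | $7.1\cdot10^{-10}$ | $2.0\cdot10^{-17}$ | $7.6\cdot10^{-20}$ |

For small $n$, our explicit constants can make Eqn (1) the smaller bound.

**Extensions to $\gamma'=1$.** For absorbing chains with zero reward at the absorbing states, Tang et al. (2021) establish convergence without a rate. Our analysis gives the minimax rate in terms of the expected absorption time.

**Proposition 4.** Let $\bar T>1$ and $\alpha=1-1/\bar T$. Consider the absorbing chains with zero reward at absorbing states and expected absorption time at most $\bar T$ from every state. Over this class, the minimax error of span methods of order $K$ for estimating $V_1$ lies between
$$\frac{\alpha}{64}\,\Lambda_K(\alpha\gamma,\alpha)\qquad\text{and}\qquad44\,\alpha\,\Lambda_K(\alpha\gamma,\alpha).$$

These three results are proved in Appendix B.

### 3.3 Methods without the span condition

A general method may query nonlinear functions of earlier answers, such as thresholded value functions. The next result limits what this can achieve.

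**Theorem 5.** Let $\kappa\ge6$. Every deterministic method of order $K$ has worst-case error at least
$$\Big(1-\frac{4+\ln\kappa}{\kappa}\Big)^{n}\frac{R}{2(1-\gamma')}.$$

Thus every deterministic method needs $\Omega\big(\frac{\kappa}{\ln\kappa}\ln\frac1{2\delta}\big)$ evaluations to reach error $\delta R/(1-\gamma')$. The proof, in Appendix C, builds a chain of blocks. Within each block, a short path and a long path cancel at the discount of one query, but not at $\gamma'$.

### 3.4 Approximation errors with inexact evaluations

Although the expansion relies on cancellation, evaluation errors do not accumulate without bound as $K$ grows.

**Proposition 6.** Suppose each application of $\mathcal T$ in Algorithm 1 has error at most $\eta$ in the supremum norm. Then, for every $K$, the output changes by at most $10\kappa^{7/4}\eta$.

See Appendix A for the proof. The corresponding bound for the Taylor recursion is $\kappa\eta$, and we do not claim that the exponent $7/4$ is sharp.

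## 4 Laguerre Expansions of Gradient Updates

For a parameterized policy with $\gamma$-discounted action values $Q_\gamma$, consider the updates
$$\Gamma[w]=\mathbb E_\pi\Big[\sum_{t\ge0}w(t)\,Q_\gamma(x_t,a_t)\nabla\log\pi(a_t|x_t)\ \Big|\ x_0=x\Big].$$
Tang et al. (2021) identify the update with weights $w_*(t)=(\gamma')^t$ as a partial gradient of $V_{\gamma'}(x)$. Their $K$th-order weights equal $\gamma^t$ times a polynomial of degree $K$. They lie at $\ell_1$ distance $\beta^n/(1-\gamma')$ from $w_*$.

Define weights of the same form by
$$\sum_{t\ge0}w_K(t)z^t=\omega\sum_{k=0}^K(1-\tau_{n-k})\rho^k\frac{(z-\gamma)^k}{(1-\gamma z)^{k+1}}.$$

**Corollary 7.** In any norm, let $Y=\max_x\|\sum_aQ_\gamma(x,a)\nabla\pi(a|x)\|$. Then
$$\|\Gamma[w_*]-\Gamma[w_K]\|\le Y\,\|w_*-w_K\|_1\le\frac{8Y\rho^n\sqrt{1+\nu}}{1-\gamma'}.$$
Conversely, all weights $w(t)=\gamma^tp(t)$ with $\deg p\le K$ satisfy $\|w_*-w\|_1\ge\frac{\rho^n\sqrt{1+\nu}}{32(1-\gamma')}$.

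The first inequality follows by conditioning on $x_t$ in each term. The other two are Lemmas A.3 and B.2.

## 5 Related work

**Changing the discount factor.** The ratio $\beta$ is also the contraction factor of the multi-step greedy operator of Efroni et al. (2018). Jin et al. (2025) likewise reduce a discounted MDP to a sequence of MDPs with a smaller discount. Both papers treat control, whereas we treat evaluation. Feinberg and He (2026) bound the derivatives of the value in the discount factor, with refinements for chains with a small Dobrushin coefficient. Without such an assumption, their derivative bounds give the ratio $\beta$ for the Taylor series.

**Over-relaxation and Laguerre series.** Bertsekas (2016) relates multi-step temporal difference maps to proximal iterations, and shows that extrapolation reduces the spectral radius. Step 2 of Algorithm 1 is an iteration of that kind. Laguerre approximation and its ratio $\rho$ are standard in system identification (Wahlberg, 1991; Wahlberg and Mäkilä, 1996). Spectral and mean-square estimates identify the exponent, but do not by themselves give Theorem 1.

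**Norms of Fourier coefficients.** The closest analytic work is that of Szehr and Zarouf (2017), on resolvents of power-bounded matrices with prescribed spectrum. They obtain a sharp factor $\sqrt n$ for fixed parameters, using $(1-z^2)$ times a power of a Blaschke factor as a dual function. We borrow this idea in Lemma B.2. We add a weight that gives the sharp dependence on both discounts, including the transition at $\gamma n\asymp\kappa^3$. Our use of Carlson's inequality for powers of rational functions follows Brenner and Thomée (1979). The comparison of discounts in Lemma B.3 is in the spirit of Smith (1978).

**Lower bounds.** Span conditions are customary in lower bounds for value iteration (Goyal and Grand-Clément, 2019; Lee and Ryu, 2025). Theorem 5 uses the resisting-oracle principle, as in Nemirovsky (1992).

## 6 Conclusion

A tapered Laguerre expansion improves the convergence rate of the Taylor expansion of discount factors, using the same evaluations. Among span methods its error is optimal up to a universal constant, at every order and for every pair of discounts. For general deterministic methods, a factor $\ln\kappa$ remains between our bounds on the number of evaluations. We have not analyzed randomized methods or the variance of sampled estimates.

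## References

- Bertsekas, D. P. (2016). Proximal algorithms and temporal differences for large linear systems: extrapolation, approximation, and simulation. arXiv:1610.05427.
- Brenner, P. and Thomée, V. (1979). On rational approximations of semigroups. *SIAM J. Numer. Anal.* 16.
- Efroni, Y., Dalal, G., Scherrer, B. and Mannor, S. (2018). Beyond the one step greedy approach in reinforcement learning. arXiv:1802.03654.
- Feinberg, E. A. and He, G. (2026). Differential properties of objective and value functions for discounted Markov decision processes with finite state and action sets. arXiv:2610.39326.
- Goyal, V. and Grand-Clément, J. (2019). A first-order approach to accelerated value iteration. arXiv:1905.09963.
- Jin, Y., Karmarkar, I., Sidford, A. and Wang, J. (2025). Reusing samples in variance reduction. arXiv:2509.02526.
- Lee, J. and Ryu, E. K. (2025). Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. arXiv:2504.09913.
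- Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. *J. Complexity* 8.
- Smith, P. W. (1978). An improvement theorem for Descartes systems. *Proc. Amer. Math. Soc.* 70.
- Szehr, O. and Zarouf, R. (2017). A constructive approach to Schäffer's conjecture. arXiv:1705.10704.
- Tang, Y., Rowland, M., Munos, R. and Valko, M. (2021). Taylor expansions of discount factors. *ICML*. arXiv:2106.06170.
- Wahlberg, B. (1991). System identification using Laguerre models. *IEEE Trans. Automat. Control* 36.
- Wahlberg, B. and Mäkilä, P. M. (1996). On approximation of stable linear dynamical systems using Laguerre and Kautz functions. *Automatica* 32.

# Appendices

Actions play no role below, and we abbreviate $a=\gamma$ and $g=\gamma'$. For a function $f$ of $z=e^{i\theta}$, let $f_t$ be its Fourier coefficients and $\|f\|_p$ their $\ell_p$ norm. By Parseval's identity, $\|f\|_2$ is also the root mean square of $f$ on the unit circle. We write $\partial=d/d\theta$. For a power series $f$ and a stochastic matrix $P$, we have $\|f(P)\|_\infty\le\|f\|_1$.

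## A Proofs of the upper bounds

Let $b(z)=\frac{z-a}{1-az}$, so that $B=b(P)$, $\rho=b(g)$ and $b(1/z)=1/b(z)$. We use the identities
$$1-b(v)b(w)=\frac{(1-a^2)(1-vw)}{(1-av)(1-aw)},\qquad b(v)-b(w)=\frac{(1-a^2)(v-w)}{(1-av)(1-aw)}.\tag{4}$$
On the circle, $b=e^{i\phi(\theta)}$ with $\phi(0)=0$ and $\phi'=(1-a^2)/|1-az|^2$. Since $|1-az|^2=(1-a)^2+a|1-z|^2$,
$$\phi'(0)-\phi'(\theta)=\frac{a(1+a)}{1-a}\,\frac{|1-z|^2}{|1-az|^2}=\frac{a}{1-a^2}|1-b|^2.\tag{5}$$
Parseval's identity also gives, for $0\le c<1$,
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{d\theta}{|1-cz|^4}=\sum_{k\ge0}(k+1)^2c^{2k}=\frac{1+c^2}{(1-c^2)^3}.\tag{6}$$

Put $L_k=b^k/(1-az)$ for $k\in\mathbb Z$. By Eqn (4), $1/(1-gz)=\omega\sum_{k\ge0}\rho^kL_k$. Therefore $V_{\gamma'}-V_K^{\rm Lag}=\Delta(P)r$, where
$$\Delta=\frac1{1-gz}-\omega\sum_{k=0}^{n-1}(1-\tau_{n-k})\rho^kL_k=\omega\sum_{k\ge0}\tau_{(n-k)_+}\,\rho^kL_k .$$

**Lemma A.1 (a form of Carlson's inequality).** For any $t_0\in\mathbb R$, let $S=\big(\sum_t(t-t_0)^2|f_t|^2\big)^{1/2}$. Then $\|f\|_1^2\le2\|f\|_2^2+2\pi\|f\|_2S$.

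*Proof.* The case $S=0$ is trivial. The sum of a nonnegative unimodal function over $\mathbb Z$ is at most its maximum plus its integral. So $\sum_t(\mu^2+(t-t_0)^2)^{-1}\le\mu^{-2}+\pi/\mu$ for $\mu>0$. By Cauchy–Schwarz,
$$\|f\|_1^2\le(\mu^{-2}+\pi/\mu)(\mu^2\|f\|_2^2+S^2).$$
Take $\mu=S/\|f\|_2$. ∎

**Lemma A.2.** Write $q=\rho\sigma$ with $\sigma\in[0,\rho]$. On the circle, define
$$m=\frac{1-q}{1-\sigma/b},\qquad H=\frac{m^2}{1-gz}.$$
Then $\|\Delta\|_1\le\rho^n\|b^nH\|_1$, and
$$0\le n\big(\phi'(0)-\phi'\big)|m|^2\le\frac{4an}{1-a^2}\Big(\frac{1-q}{1+\sigma}\Big)^2.\tag{7}$$

*Proof.* Expand $m^2$ and $1/(1-gz)$, and set $k=n+j-l$. All series converge absolutely and uniformly on the circle, and
$$\rho^nb^nH=\omega(1-q)^2\sum_{j,l\ge0}(l+1)\sigma^l\rho^{n+j}L_{n+j-l}=\omega\sum_{k\in\mathbb Z}\tau_{(n-k)_+}\,\rho^kL_k.$$
For $k\ge0$, the function $L_k$ has only nonnegative frequencies. For $k<0$, the function $L_k=(1-az)^{|k|-1}/(z-a)^{|k|}$ is analytic in $|z|>a$ and vanishes at infinity, so it has only negative frequencies. Thus $\Delta$ is the nonnegative-frequency part of $\rho^nb^nH$, which proves the first claim.

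For the second claim, note that
$$|b-\sigma|^2=(1-\sigma)^2+\sigma|1-b|^2\ge\tfrac14(1+\sigma)^2|1-b|^2.$$
Hence $|1-b|\,|m|\le2(1-q)/(1+\sigma)$. Now apply Eqn (5). ∎

**Lemma A.3.** For $q=\rho^2$, we have $\|\Delta\|_1\le8\rho^n\sqrt{1+\nu}/(1-g)$.

*Proof.* Here $\sigma=\rho\le g$. Let
$$\zeta=\frac{z-g}{1-gz}=\frac{b-\rho}{1-\rho b},\qquad N=(1-g^2)^{-1/2}.$$
Then $m=1+\rho/\zeta$. Since $\zeta(g)=0$, the Poisson formula at $g$ shows that the functions $\zeta^k/(1-gz)$, $k\in\mathbb Z$, are orthogonal with norm $N$. Consequently,
$$\Big\|\frac m{1-gz}\Big\|_2=N\sqrt{1+\rho^2}\le\sqrt2\,N,\qquad \|H\|_2=N\sqrt{1+4\rho^2+\rho^4}\le\sqrt{3/2}\,(1+g)N.$$
The last step uses $1+4\rho^2+\rho^4\le\frac32(1+\rho^2)^2$.

We have $|\partial\zeta|\le(1+g)/(1-g)$, and hence
$$|\partial H|\le\frac g{1-g}|H|+\frac{2g(1+g)}{1-g}\frac{|m|}{|1-gz|}.$$
It follows that
$$\|\partial H\|_2\le\big(\sqrt{3/2}+2\sqrt2\big)\frac{g(1+g)N}{1-g}.$$
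Moreover, $\frac{1-q}{1+\sigma}=1-\rho=\frac{(1+a)(1-g)}{1-ag}\le\frac{1+a}\kappa$. So the right side of Eqn (7) is at most $8\nu/(1-g)$.

Apply Lemma A.1 to $f=b^nH$ with $t_0=n\phi'(0)$. We have $\|f\|_2=\|H\|_2$, and
$$\begin{aligned}S=\|(-i\partial-t_0)f\|_2&\le\|\partial H\|_2+\|n(\phi'(0)-\phi')H\|_2\\&\le\frac N{1-g}\Big[\big(\sqrt{3/2}+2\sqrt2\big)g(1+g)+8\nu\Big].\end{aligned}$$
Therefore
$$\begin{aligned}(1-g)^2\|b^nH\|_1^2&\le3(1-g^2)+2\pi\big(\tfrac32+2\sqrt3\big)g(1+g)+16\pi\sqrt{3/2}\;\nu\\&\le3(1-g^2)+32g(1+g)+62\nu\\&\le64(1+\nu).\end{aligned}$$
Lemma A.2 finishes the proof. ∎

**Proof of Theorem 1.** We have $\|\Delta(P)r\|_\infty\le R\|\Delta\|_1$. Apply Lemma A.3. ∎

**The error of Algorithm 1.** The linear part of Step 2 is $(1-\omega)I+\omega(g-a)G_a=\rho B$, and $V_{\gamma'}$ is its fixed point. Let $y=gP(r-\frac R2\mathbf 1)$. Then $V_{\gamma'}-U_0=(I-gP)^{-1}y$, so
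$$U_{k+1}-U_k=\rho^kB^k(I-\rho B)(V_{\gamma'}-U_0)=\omega\rho^kL_k(P)y.$$
For every $q\in[0,\rho^2]$, this gives
$$V_{\gamma'}-\widehat V_K=\Delta(P)y,\qquad\|V_{\gamma'}-\widehat V_K\|_\infty\le\frac{gR}2\|\Delta\|_1.\tag{8}$$

**Proof of Proposition 6.** For $j\ge1$, let $f=b^j-(-1)^j$. Then $\|f\|_2^2=2(1-a^j)\le\min\{2,\,2j(1-a)\}$. By Eqn (6), $\|\partial f\|_2^2=j^2\frac{1+a^2}{1-a^2}\le\frac{j^2}{1-a}$. Lemma A.1 with $t_0=0$ gives $\|f\|_1^2\le4+2\sqrt2\,\pi j^{3/2}$. Hence $\|B^j\|_\infty\le1+4j^{3/4}$.

Each iterate therefore changes by at most
$$\omega\eta\sum_{j\ge0}\rho^j(1+4j^{3/4})\le\frac{2\eta}{1-\rho}\Big(1+4\Big(\frac\rho{1-\rho}\Big)^{3/4}\Big)\le10\kappa^{7/4}\eta.$$
Here we used Jensen's inequality and $1-\rho\ge1-\beta=1/\kappa$. Since $\tau_j$ is nonincreasing and lies in $[0,1]$, the output is a convex combination of the iterates. ∎

## B Proofs of optimality

Define
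$$\mathcal C_n=\Big\{\frac1{1-gz}-\frac{p(z)}{(1-az)^n}:\ p\in\mathbb R[z],\ \deg p<n\Big\},\qquad E_n=\inf_{f\in\mathcal C_n}\|f\|_1.$$
The coefficient sequences of the functions $p/(1-az)^n$ are exactly $a^t$ times the polynomials in $t$ of degree less than $n$. They have the basis $\binom tja^{t-j}$, $0\le j<n$.

Let $h$ be analytic near the closed unit disc, and put $\psi=b^nh$. For $j<n$, we have $\sum_t\binom tja^{t-j}\psi_t=\psi^{(j)}(a)/j!=0$. Thus $\sum_tf_t\psi_t=\psi(g)$ for every $f\in\mathcal C_n$, and
$$E_n\ge\frac{\rho^n|h(g)|}{\|b^nh\|_\infty}.\tag{9}$$
The denominator is the supremum of the moduli of the Fourier coefficients. We bound it with a weighted form of van der Corput's estimate.

**Lemma B.1.** Let $\Phi\in C^2[0,\pi]$ be real, with $\Phi'$ monotone. Let $u\in C^1[0,\pi]$ vanish at both endpoints and satisfy $|u|\le M|\Phi''|$. With $W=\int_0^\pi|u'|$,
$$\Big|\int_0^\pi ue^{i\Phi}\Big|\le\sqrt{6\pi MW}.$$

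*Proof.* For $\mu>0$, put $\chi(v)=v/(\mu^2+v^2)$ and split the integral according to
$$1=\frac{\mu^2}{\mu^2+\Phi'^2}+\chi(\Phi')\Phi'.$$
The first part has modulus at most $\pi M\mu$, by the substitution $v=\Phi'$.

Integrate the second part by parts. We have $|\chi|\le1/(2\mu)$, the total variation of $\chi$ on $\mathbb R$ is $2/\mu$, and $\sup|u|\le W/2$. So the second part has modulus at most $W/(2\mu)+W/\mu$. Minimizing $\pi M\mu+3W/(2\mu)$ over $\mu$ proves the claim. ∎

**Lemma B.2.** $E_n\ge\dfrac{\rho^n\sqrt{1+\nu}}{32(1-g)}$.

*Proof.* First take $h=(1-g^2)/(1-gz)^2$. The mean of $|h|$ on the circle is one, so $\|b^nh\|_\infty\le1$. Eqn (9) gives
$$E_n\ge\frac{\rho^n}{1-g^2}\ge\frac{\rho^n}{2(1-g)}.$$

Next take $h=(1-z^2)/(1-gz)^4$, for which $h(g)=(1-g^2)^{-3}$. With $\Phi=n\phi-t\theta$,
$$(b^nh)_t=\frac1\pi\operatorname{Re}\int_0^\pi h(e^{i\theta})e^{i\Phi}\,d\theta,\qquad \Phi''=-\frac{na(1-a^2)|1-z^2|}{|1-az|^4}\quad\text{on }[0,\pi].$$
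The series $(1-az)/(1-gz)$ has nonnegative coefficients, so its modulus on the circle is at most its value $\kappa$ at $z=1$. Lemma B.1 therefore applies with $M=\kappa^4/(na(1-a^2))$.

Since $|1-z^2|=2|\sin\theta|\le2|z-g|=2|1-gz|$, we have $|\partial h|\le10/|1-gz|^4$. Eqn (6) gives $W\le20\pi/(1-g^2)^3$. Hence $\|b^nh\|_\infty^2\le120M/(1-g^2)^3$, and by Eqn (9),
$$E_n^2\ge\rho^{2n}\frac{na(1-a^2)}{120\,\kappa^4(1-g^2)^3}\ge\frac{\rho^{2n}}{(1-g)^2}\cdot\frac\nu{960}.$$
Finally, $\max\{1/4,\ \nu/960\}\ge(1+\nu)/964\ge(1+\nu)/32^2$. ∎

**Lemma B.3.** $\mathcal E_K\ge\frac{gR}2E_n$.

*Proof.* By induction on the number of evaluations, the output of a span method has the form $c\mathbf 1+F(P)r$, where
$$F(z)=\frac{p(z)}{\prod_{i=1}^n(1-\gamma_iz)},\qquad\deg p\le n.$$
Put $f=1/(1-gz)-F$.

*The instance.* Let $\mathcal X=\{-1,1\}^{D+1}$. From $(s_0,\dots,s_D)$, the chain moves to $(s_1,\dots,s_D,\xi)$, where $\xi$ is a fair sign. Take $r=\frac R2(1+s_0)$. Then $P^ts_0=s_t$ for $t\le D$, and $P^ts_0=0$ for $t>D$. The error is therefore a constant plus $\frac R2\sum_{t\le D}f_ts_t$. All sign patterns occur, so its supremum norm is at least $\frac R2\sum_{t\le D}|f_t|$.

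*Moving all discounts to $a$.* Define
$$Z(z)=\prod_{i=1}^n\frac{g-a}{g-\gamma_i}\cdot\frac{1-\gamma_iz}{1-az}.$$
This series has nonnegative coefficients and converges at $1/g$, where it equals one. Thus $\|Z\|_1=Z(1)\le1$, and $\sum_{t\le D}|(Zf)_t|\le\sum_{t\le D}|f_t|$.

Because $Z(1/g)=1$, the function $Zf-1/(1-gz)$ is a polynomial of degree at most $n$ divided by $(1-az)^n$. Removing the constant term gives $Zf-(Zf)_0=gz\tilde f$ for some $\tilde f\in\mathcal C_n$. So, for every choice of discounts and coefficients, the error is at least
$$\frac{gR}2\inf_{\tilde f\in\mathcal C_n}\sum_{t<D}|\tilde f_t|.$$

*Letting $D\to\infty$.* The linear span of $\mathcal C_n$ is finite-dimensional. On its $\ell_1$ unit sphere, the truncated sums increase to one, and they do so uniformly by Dini's theorem. The infimum therefore tends to $E_n$. ∎

**Proof of Theorem 2.** The upper bound follows from Eqn (8) and Lemma A.3. The lower bound follows from Lemmas B.2 and B.3. ∎

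**Proof of Proposition 3.** Put $\varepsilon=1-g\le1/\kappa$, so that $\varepsilon\to0$. Fix $C\ge1$ and set $\lambda=1-C\varepsilon$. Eventually $\lambda\in[a,g]$. Implied constants below may depend on $C$.

Let $t_1=\lfloor n\phi'(0)\rfloor$ and $\Psi=n\phi-t_1\theta$. By Eqn (5),
$$|\Psi'|\le1+n(\phi'(0)-\phi')\le1+2\nu\theta^2/\varepsilon^3.\tag{10}$$
Thus $|\Psi(\varepsilon v)|\le\varepsilon|v|+\nu|v|^3\to0$ for each fixed $v$. Dominated convergence gives
$$J:=\int_{-\pi}^\pi|e^{i\Psi}-1|\,\frac{\varepsilon\,d\theta}{\varepsilon^2+\theta^2}\longrightarrow0.$$
We also use that $|1-(1-c\varepsilon)z|^2\asymp\varepsilon^2+\theta^2$ on $[-\pi,\pi]$, for each fixed $c>0$.

*Lower bound.* Take
$$h=\frac{1-\lambda}{(1-\lambda z)\big(1-(1-\varepsilon/C)z\big)}.$$
Its coefficients lie in $[0,1]$, and $|h|=O(\varepsilon/(\varepsilon^2+\theta^2))$. The coefficients of $(b^n-z^{t_1})h$ are therefore uniformly $O(J)$, and $\|b^nh\|_\infty\le1+o(1)$. Also $h(g)\ge(1+1/C)^{-2}/\varepsilon$. By Eqn (9),
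$$\liminf\ \varepsilon\rho^{-n}E_n\ge(1+1/C)^{-2}.$$

*Upper bound.* Use Lemma A.2 with $\sigma=b(\lambda)$ and $q=\rho\sigma$. By Eqn (4),
$$m=\frac{1-\lambda g}{1-ag}\cdot\frac{1-a/z}{1-\lambda/z},\qquad 1-q=\frac{(1-a^2)(1-\lambda g)}{(1-a\lambda)(1-ag)}\le\frac{2(C+1)}\kappa.$$
The coefficients of $m$ are nonnegative, and $m(1)\le1+1/C$. Hence $\|H\|_1\le(1+1/C)^2/\varepsilon$ and $|H|\le4/|1-gz|$. Logarithmic differentiation gives $|\partial H|\le5|H|/\varepsilon$.

Let $f=(e^{i\Psi}-1)H$. Then $\|f\|_2^2=O(J/\varepsilon)=o(1/\varepsilon)$. Eqn (7) and the first inequality in Eqn (10) give $|\Psi'|\,|m|^2=O(1+\nu/\varepsilon)$. Hence $\|\partial f\|_2=O(\varepsilon^{-3/2})$, and Lemma A.1 yields $\|f\|_1=o(1/\varepsilon)$. Since $b^nH=z^{t_1}(H+f)$, we obtain
$$\limsup\ \varepsilon\rho^{-n}\|\Delta\|_1\le(1+1/C)^2.$$

Combine the two estimates with Lemma B.3 and Eqn (8), use $g\to1$, and let $C\to\infty$. ∎

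**Proof of Proposition 4.** In this proof, $(a,g)=(\alpha\gamma,\alpha)$.

*Upper bound.* Let $\tilde P$ be the transient block of $P$, and let $v=\sum_{t\ge0}\tilde P^t\mathbf 1$ be the vector of expected absorption times. Then $\tilde Pv=v-\mathbf 1\le\alpha v$, so
$$\sum_{t\ge j}\tilde P^t\mathbf 1=\tilde P^jv\le\bar T\alpha^j\mathbf 1.$$
Put $d=\lfloor\bar T\rfloor$. We have $\bar T/d\le2$ and $\alpha^{-(d-1)}\le\alpha^{-(\bar T-1)}\le e$. The vectors $\tilde P^t\mathbf 1$ are nonincreasing in $t$. For $t\ge d-1$, taking $j=t-d+1$ therefore gives $\tilde P^t\mathbf 1\le2e\,\alpha^t\mathbf 1$. For $t<d-1$, the same bound holds because $e\alpha^t\ge1$. Thus all powers of $P'=\tilde P/\alpha$ have norm at most $2e$.

Run Algorithm 1 with $U_0=r$, with $\gamma'=1$ in $\mathcal T$, and with $\rho,\omega,q$ computed from $(a,g)$. All iterates vanish on the absorbing states. On the transient states, $\mathcal T$ coincides with the map defined by $P'$ and the discounts $(a,g)$. The computation behind Eqn (8) shows that the error is $\alpha P'\Delta(P')r$. By Lemma A.3, its norm is at most $16e\,\alpha\Lambda_K(a,g)\le44\,\alpha\Lambda_K(a,g)$.

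*Lower bound.* Let $P_0$ be the chain of Lemma B.3. Modify it to move to an absorbing state of reward zero with probability $1-\alpha$ at each step. The expected absorption time is then $\bar T$.

The vectors that are constant on the transient states form an invariant subspace. Up to such a vector, $V_1$ equals $\frac R2(I-gP_0)^{-1}s_0$, and the output of a span method equals $\frac R2F(P_0)s_0$. Here $F$ has the form in Lemma B.3, with discounts $\alpha\gamma_i\in[0,a]$. The rest of that proof applies unchanged and gives the lower bound $\frac{\alpha R}2E_n$. Now apply Lemma B.2. ∎

## C Proof of Theorem 5

We answer the queries $(\gamma_i,u_i)$, $i=1,\dots,n$, so that two chains with different values remain consistent with all the answers.

**A family of chains.** Fix integers $d\ge1$ and $N>n+1$. Put $p=1/(1+a^d)$ and $\vartheta=1-(n+1)/N$. There is a node $o_0$, and there are blocks $1,\dots,n$. Block $i$ consists of nodes $o_i,c_{i,1},\dots,c_{i,d}$. Define a stochastic matrix $S$ on the nodes as follows:

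- The node $o_0$ is absorbing.
- The node $o_i$ moves to $c_{i,1}$ with probability $p$, and to $o_{i-1}$ with probability $pa^d$.
- The path $c_{i,1}\to\dots\to c_{i,d}\to o_{i-1}$ is deterministic.

Let $A$ agree with $S$, except that $A(o_i,o_{i-1})=-p(\vartheta\gamma_i)^d$. Then $|A|\le S$ entrywise.

Replace each node by $N$ states. Let $s:\mathcal X\to[-1,1]$ have mean zero and mean square $\vartheta$ on each node. For states $x,y$ in nodes $c,c'$, set
$$P(x,y)=\frac1N\big(S(c,c')+A(c,c')s(x)s(y)\big).$$
This is a stochastic matrix. For a vector $u$, let $\bar u(c)$ and $u^\circ(c)$ be the means of $u$ and of $su/\vartheta$ on node $c$. By induction, for $t\ge1$ and $x$ in node $c$,
$$(P^tu)(x)=(S^t\bar u)(c)+s(x)\big((\vartheta A)^tu^\circ\big)(c).\tag{11}$$

**Choosing $s$.** Given $i\le n$ vectors on a node, we can choose $s$ on that node orthogonal to all of them. Indeed, consider the polytope of points in $[-1,1]^N$ orthogonal to these vectors and to $\mathbf 1$. It is nonempty, and each of its vertices has at least $N-i-1$ coordinates equal to $\pm1$. A vertex thus has mean square at least $\vartheta$, and we scale it down to obtain equality.

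**Answering the queries.** Initially fix $s$ on $o_0$, and reveal $r=\frac R2(\mathbf 1+s\mathbf 1_{o_0})$. On receiving query $i$, fix the entry $A(o_i,o_{i-1})$. Also fix $s$ on each node of block $i$, orthogonal to $u_1,\dots,u_i$. Under this rule, $u_i^\circ$ vanishes on all blocks $j\ge i$, whatever the later queries are.

Let $w=(I-\gamma_i\vartheta A)^{-1}u_i^\circ$. By Eqn (11),
$$(G_{\gamma_i}u_i)(x)=\big(S(I-\gamma_iS)^{-1}\bar u_i\big)(c)+\vartheta s(x)(Aw)(c).$$
Along the long path of block $i$, we have $w(c_{i,1})=(\gamma_i\vartheta)^dw(o_{i-1})$. The two transitions out of $o_i$ therefore cancel, so $(Aw)(o_i)=0$ and $w(o_i)=0$. It follows that $w$ and $Aw$ vanish on all blocks $j>i$. On the remaining nodes, $Aw$ depends only on choices already made. So the answer is determined when the query is asked, and it stays correct afterwards.

No answer depends on the values of $s$ on $o_n$. Negating $s$ on that node preserves all our requirements. It gives a second chain with the same reward and the same answers, so the method has the same output on both chains.

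**The difference in values.** By Eqn (11),
$$V_{\gamma'}(x)=\frac R{2(1-g)}+\frac R2s(x)v(c),\qquad v=(I-g\vartheta A)^{-1}\mathbf 1_{o_0}.$$
We have $v(o_0)=1/(1-g\vartheta)$ and $v(o_i)=g\vartheta^{d+1}p\,(g^d-\gamma_i^d)\,v(o_{i-1})$.

Some state in $o_n$ has $|s(x)|\ge\sqrt\vartheta$. On one of the two chains, the error at that state is at least $\frac R2\sqrt\vartheta\,v(o_n)$. Using $\gamma_i\le a$ and letting $N\to\infty$, the worst-case error is at least
$$\frac R{2(1-g)}\Big(\frac{g(g^d-a^d)}{1+a^d}\Big)^n.$$

Finally, take $d=\lceil\ln\kappa/(1-a)\rceil$. Then $a^d\le1/\kappa$, and $g^{d+1}\ge1-(d+1)(1-g)\ge1-(2+\ln\kappa)/\kappa$. Hence
$$\frac{g(g^d-a^d)}{1+a^d}\ge g^{d+1}-2a^d\ge1-\frac{4+\ln\kappa}\kappa,$$
and the right side is positive for $\kappa\ge6$. ∎
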